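# Testing Efficiency and Necessary Efficiency in an Interval Multiple Objective Linear Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tu recently introduced efficient and necessarily efficient solutions of an interval multiple objective linear programming (IMOLP) problem. These two notions quantify the objectives and the constraints in opposite ways. We study how hard it is to recognize such solutions, for rational data and variables not restricted in sign. We prove that the two recognition problems are polynomially equivalent. For every fixed number $k\ge2$ of objectives, testing efficiency is complete for $\exists\mathbb R^{\mathrm{NP}}$, the existential theory of the reals with an NP oracle. If the number of objectives is not restricted, each test is polynomial when its universally quantified matrix is exact, and $\exists\mathbb R$-complete when that matrix has one uncertain entry. The certifying coefficients may have to be irrational. For each $k\ge2$ we also characterize the sets that the efficient set can cut out of an open cube of feasible points.

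**Keywords:** interval multiple objective linear programming; the efficient set; the necessarily efficient set; existential theory of the reals

**MSC:** 90C29; 90C60; 65G40; 14P10

## 1. Introduction

When the coefficients of a multiple objective linear program are known only to lie in intervals, one must say for which of their values a solution should be efficient. Different answers lead to very different computational problems. We compare vectors and matrices entrywise, and write $u\succ v$ if $u\ge v$ and $u\ne v$. The vector of ones is $e$ and the unit vectors are $e_i$.

We consider the IMOLP problem

$$\text{“maximize” } Cx\quad\text{subject to}\quad Ax\le b,\qquad C\in IC,\ A\in IA,\ b\in ib,\tag{1}$$

where $IC=[\underline C,\overline C]$, $IA=[\underline A,\overline A]$ and $ib=[\underline b,\overline b]$ have sizes $k\times n$, $m\times n$ and $m\times1$. All endpoints are rational, and the entries vary independently. An entry is *uncertain* if its interval has positive length. Put $L(A,b)=\{x\mid Ax\le b\}$, and let $L$ be the union of all these sets. A point $x\in L(A,b)$ is efficient for the scenario $(A,C,b)$ if no $y\in L(A,b)$ has $Cy\succ Cx$. Following Tu [22], a point $x\in L$ is

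- *possibly efficient* ($x\in E_p$) if it is efficient for some scenario;
- *efficient* ($x\in E$) if there is $C\in IC$ such that no $y\in L$ has $Cy\succ Cx$;
- *necessarily efficient* ($x\in E_n$) if there is a pair $(A,b)\in IA\times ib$ such that $x$ is efficient for $(A,C,b)$ for all $C\in IC$;
- *strongly efficient* ($x\in E_s$) if no $y\in L$ and $C\in IC$ have $Cy\succ Cx$.

We call the matrix $C$ in the second definition, and the pair $(A,b)$ in the third, a *witness*. Given (1) and a rational point $x$, the problem EFF asks whether $x\in E$, and the problem NEC asks whether $x\in E_n$.

Tu [22] describes $E_p$ by finitely many linear systems when $A$ is exact, and introduces the other three notions at the end of his paper. We ask what it takes to find a witness, and whether $E$ and $E_n$ admit linear descriptions too.

The known tests cover other arrangements of the quantifiers. For one objective, Rada, Hladík and Garajová [18] test $x\in E_p$ in polynomial time, and Garajová and Hladík [11] study the geometry of this set. For exact constraints, necessary efficiency goes back to Bitran [3], and Hladík [13] proved that testing it is coNP-complete. He also showed that it is polynomial for one objective at a nondegenerate basic solution. Mixed quantifiers are usually taken with the universal one first; see, for example, [14]. In $E$ and $E_n$ the existential one comes first.

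Related algebraic phenomena are known outside interval programming. Nonnegative matrix factorization and the nested polytope problem can require irrational solutions and are $\exists\mathbb R$-complete; see Chistikov et al. [5], Shitov [21] and Dobbins et al. [6]. Poss et al. [17] prove $\exists\mathbb R$-completeness of robust linear programming with decision-dependent uncertainty. There a decision variable may occur in many coefficients, whereas in (1) every parameter occurs once.

In this paper we prove the following results.

1. EFF and NEC are polynomially equivalent to each other and to a problem with existential real and universal binary variables (Property 2.5).
2. EFF is coNP-complete for $k=1$ and $\exists\mathbb R^{\mathrm{NP}}$-complete for every fixed $k\ge2$ (Property 2.7).
3. For $k\ge 2$, the possible traces of $E$ on an open cube of feasible points are exactly the semialgebraic sets ruled by affine subspaces of codimension at most $k-1$ (Property 2.9).
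4. One uncertain entry of $IA$ makes EFF $\exists\mathbb R$-complete when $k$ is unrestricted. One uncertain entry of $IC$ does the same for NEC, even for one objective at a nondegenerate vertex. Without that entry, both problems are polynomial (Properties 2.10 and 2.11).

## 2. The Efficient and Necessarily Efficient Sets of IMOLP Problem (1)

### 2.1. Basic Properties

All reductions are polynomial-time many-one reductions, and semialgebraic sets are defined with rational coefficients. We use standard polyhedral theory [20] and quantifier elimination over the reals [2].

The class $\exists\mathbb R$ consists of the problems reducible to real solvability of polynomial equations and inequalities. Equivalently, they are accepted in polynomial time by a real-number machine, without real constants, that may guess real numbers [4,7,19]. If the machine may also submit binary strings to a satisfiability oracle, as in [12], we obtain $\exists\mathbb R^{\mathrm{NP}}$. This class contains both $\exists\mathbb R$ and $\Sigma_2^p$.

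For $\sigma\in\{-1,1\}^n$, define $A_\sigma$ and $C_\sigma$ as follows. Their $j$-th columns are those of $\underline A$ and $\overline C$ if $\sigma_j=1$, and those of $\overline A$ and $\underline C$ otherwise. The substitution $y=x+d/\eta$ shows that some $y\in L(A,b)$ has $Cy\succ Cx$ if and only if the system

$$Ad\le\eta(b-Ax),\qquad \eta\ge1,\qquad Cd\ge0,\qquad e^TCd\ge1\tag{2}$$

has a solution $(d,\eta)$. The first property collects known facts and direct extensions of them; see [3,8,13,18].

**Property 2.1.** *(a) $L=\bigcup_\sigma L(A_\sigma,\overline b)$.*

*(b) If $Cd\succ0$ for some $C\in IC$, then $C_\sigma d\succ0$ for some $\sigma$.*

*(c) Testing $x\in E_p$ is polynomial, and testing $x\in E_s$ is coNP-complete.*

**Proof.** If $\sigma_jd_j\ge0$ for all $j$, then $A_\sigma d\le Ad$ and $C_\sigma d\ge Cd$ for all $A\in IA$ and $C\in IC$. This gives (a), (b) and a polynomial test for $x\in L$.

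By [15] and duality, $x\in L(A,b)$ is efficient for $(A,C,b)$ if and only if there are $\pi\ge0$ and $\lambda\ge e$ with $\pi^TA=\lambda^TC$ and $\pi_i(Ax-b)_i=0$ for all $i$. As in [18], take $\pi_ia_{ij}$, $\pi_ib_i$ and $\lambda_ic_{ij}$ as new unknowns, bounded by $\pi_i$ or $\lambda_i$ times the interval endpoints. The resulting system is linear. From a solution we recover $C$, and the rows of $(A,b)$ with $\pi_i>0$, by division. The other rows are taken from any scenario in which $x$ is feasible.

Finally, a point $x\in L$ is outside $E_s$ exactly when (2) is solvable for some $(A_\sigma,C_{\sigma'},\overline b)$. So the test is in coNP, and it is hard by [13]. □

A *mixed polytope* is a set

$$Y=\{v\mid Gv+G'w+Hz\le g\text{ for some real } w \text{ and binary } z\},$$

where the system is rational and contains explicit bounds on $v$ and $w$. We say that $C$ *passes* $Y$ if no $v\in Y$ has $Cv\succ0$. The next property uses the familiar encoding of binary variables by interval inequalities; compare [8].

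**Property 2.2.** *Given mixed polytopes $Y_1,\dots,Y_N$ and interval objectives $Cv$, one can construct in polynomial time a problem (1) with additional variables and the same objectives such that:*

*(a) every $L(A,b)$ is a polytope containing $0$;*

*(b) the projection of $L$ to $v$ consists of $0$ and the points $hv$ with $0<h\le1$ and $v\in\bigcup_iY_i$;*

*(c) if $Y_1$ is given without $w$ and $z$, then $Y_1\times\{x^1\}\subseteq L$ for a rational vector $x^1$.*

*In particular, the witnesses of $0\in E$ are the matrices that pass all the $Y_i$.*

**Proof.** Keep all continuous variables in a common box $[-R,R]$. Add binary variables $z'_i$ with sum $1$, and relax the system of $Y_i$ by $M(1-z_i')$ for a sufficiently large $M$. This gives a single system $Gv+G'w+Hz\le g$ for $\bigcup_i Y_i$. Now impose

$$Gv+G'w+\tfrac12H(he+\xi)\le hg,\qquad -he\le\xi\le he,\qquad 0\le h\le1,\qquad [-1,1]\,\xi_j+h\le0\ \text{ for all } j.$$

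The last constraint holds for some coefficient exactly when $|\xi_j|\ge h$. So the points of $L$ with $h>0$ are the solutions of the mixed system, with $\xi=2z-e$, multiplied by $h$. For $h=0$ only the origin is feasible. This proves (a) and (b). For (c), take $h=1$, $z_1'=1$, $w=0$ and all other binary variables zero. □

A *quadratic set* is a set

$$T=\{t\in[1,2]^p\mid q_l(t)=0\text{ for all } l\},$$

where the $q_l$ are finitely many rational polynomials of degree at most two. Put $T^+=\{t\in T\mid t_p>1\}$. Deciding $T\neq\emptyset$ is $\exists\mathbb R$-complete: this is proved in [1] for the box $[1/2,2]^p$, and an affine substitution changes the box.

Let $\Gamma$ consist of the indices $0$, $j$ and $ij$, for $1\le i,j\le p$. Let $a(t)\in\mathbb R^\Gamma$ have the corresponding components $1$, $t_j$ and $t_it_j$. Then $q_l(t)=\hat q_l(a(t))$ for a linear form $\hat q_l$.

**Property 2.3.** *Every semialgebraic set $K\subseteq[1,2]^\nu$ is the projection of some $T^+$ to its first $\nu$ coordinates. If $K$ is given by an existential formula, then $T$ can be found in polynomial time.*

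**Proof.** The usual introduction of auxiliary variables writes $K$ as the set of $x\in[1,2]^\nu$ for which quadratic equations $g_l(x,u)=0$ have a real solution $u$. Take new variables $\delta\in(0,1]$ and $x',u'$ with entries in $[-1/2,1/2]$. Impose the quadratic equations $x'=\delta x$ and $\delta^2g_l(x'/\delta,u'/\delta)=0$. Since $\delta$ may be arbitrarily small, they are solvable exactly when $x\in K$. Shift $x'$ and $u'$ by $3/2$, and put $t_p=1+\delta$. □

### 2.2. The General Case

A *skew program* is a sequence of polynomials that starts with $1$. Every further member is a rational linear combination of earlier members, or the product of an earlier member and a single variable. Sums, products and determinants of polynomials given by skew programs have skew programs computable in polynomial time. For a product, start one program at the output of the other. For a determinant, combine this with the algorithm of Mahajan and Vinay [16].

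Let MIX be the problem of deciding sentences

$$\exists\, t\text{ real}\quad\forall\, s\text{ binary}:\quad\Phi(t,s).$$

Here $t$ and $s$ are vectors, and $\Phi$ is a Boolean formula in atoms $g(t,s)\le0$ and $g(t,s)<0$, with each $g$ given by a skew program.

We first put MIX in a form in which every real parameter occurs once. A *monotone program* is a sequence $f_1=\varepsilon,f_2,\dots,f_N$ of functions of $(\varepsilon,\tau,s)$. Each $f_i$ with $i\ge2$ is formed from earlier members in one of three ways:

(i) $f_i=\ell(s)+\sum_{l<i}\gamma_lf_l$, with $\ell$ affine and $\gamma_l\ge0$, all coefficients being rational;

(ii) $f_i=\min(f_l,f_{l'})$;

(iii) $f_i=\tau_if_l$, where the parameter $\tau_i\in[1,2]$ is used in no other step.

**Property 2.4.** *From an instance of MIX one can compute in polynomial time a monotone program such that the instance is true if and only if there are $\varepsilon\in(0,1]$ and $\tau$ with $f_N(\varepsilon,\tau,s)\le0$ for all binary $s$.*

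**Proof.** *Bounding the variables.* We may assume that $\Phi$ uses only $\wedge$ and $\vee$. Replace each atom $g<0$ by $g+\delta\le0$, where $\delta>0$ is a new existential variable. The new formula implies the old one. Conversely, there are finitely many $s$, so a vector $t$ that works for the old formula works for the new one for all small $\delta$.

We may therefore also require $\delta\le1$ and $|\delta t_j|\le1/2$. Substitute $t_j=(t_j'-3/2)/\delta$ and $\delta=t'_p-1$, where $p$ is a new index and $t'\in[1,2]^p$. Multiplying the $i$-th member of each skew program by $\delta^i$ clears the denominators, at polynomial cost and without changing signs. Express $\delta>0$ by the conjunct $\varepsilon-\delta\le0$.

Now drop the primes and negate the formula. The instance is true exactly when, for some $\varepsilon\in(0,1]$ and $t\in[1,2]^p$, no binary $s$ satisfies a formula $\Psi$. This formula is built with $\wedge$ and $\vee$ from atoms $g(t,s)>0$ and the atom $\varepsilon+(1-t_p)>0$.

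*Removing subtraction.* Compute every member of the skew programs together with its negative. All linear steps then have form (i). For the moment we also allow *switches* $\beta f_l+(1-\beta)f_{l'}$, where $\beta$ is a binary variable. Multiplication by $s_j$ is a switch with $f_{l'}=0$.

*Separating the parameters.* Introduce new binary variables $\beta$ and $\beta_i$, and replace each step $f_i=t_jf_l$ by

$$f_i=\tau_i\big(\beta(2\beta_i-1)+(1-\beta)f_l\big).$$

Call $i$ and $i'$ *twins* if their steps used the same $t_j$. Replace $\Psi$ by

$$(1-\beta>0\ \wedge\ \Psi)\ \vee\ \bigvee_{(i,i')}\big(\beta>0\ \wedge\ \beta_i-\beta_{i'}>0\ \wedge\ f_i+f_{i'}>0\big),$$

where $(i,i')$ runs over the ordered pairs of twins. If $\beta=\beta_i=1$ and $\beta_{i'}=0$, then $f_i+f_{i'}=\tau_i-\tau_{i'}$. Hence the new formula is unsatisfiable exactly when twins have equal parameters and the old formula is unsatisfiable for the corresponding $t$.

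*Removing the connectives.* Replace an atom $f>0$ by $f$, each $\wedge$ by a minimum, and each $\vee$ by a switch with a fresh binary variable. The formula is true exactly when the final function is positive for some values of the fresh variables. All members are bounded in absolute value by a number $R$ of polynomial bit length, computed step by step. For binary $\beta$, each switch can therefore be replaced by

$$\min\big(f_l+2R(1-\beta),\ f_{l'}+2R\beta\big),$$

which uses only steps (i) and (ii). □

We can now compare the two recognition problems.

**Property 2.5.** *EFF, NEC and MIX are polynomially equivalent. They are also equivalent to NEC restricted to $k=1$, $b=0$ and $x=0$.*

**Proof.** *EFF and NEC reduce to MIX.* Write (2) in standard form $Bz=g$, $z\ge0$. For a diagonal binary matrix $S$, put

$$D=SB^TBS+I-S,\qquad z_S=\operatorname{adj}(D)\,SB^Tg.$$

The system is solvable if and only if some $S$ satisfies

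$$\det D>0,\qquad z_S\ge0,\qquad Bz_S=(\det D)\,g.\tag{3}$$

Indeed, (3) gives the solution $z_S/\det D$. Conversely, let $S$ mark the support of a basic feasible solution $z$. Then $D$ is positive definite and $Dz=SB^Tg$, so (3) holds.

By Property 2.1, a point $x\in L$ is in $E$ exactly when there is $C\in IC$ such that (3) fails for $(A_\sigma,C,\overline b)$, for all $\sigma$ and $S$. It is in $E_n$ exactly when there is $(A,b)\in IA\times ib$ with $Ax\le b$ such that (3) fails for $(A,C_\sigma,b)$, for all $\sigma$ and $S$. Both statements are instances of MIX.

*MIX reduces to restricted NEC.* Take the program of Property 2.4. Its steps define $f_N$ for all $s$ in the unit cube. Step by step we compute an integer $M$ of polynomial bit length that is a Lipschitz constant of $f_N$ in $s$ for the $\ell_1$-norm, for all parameter values. In the variables $(v,\xi,h,\rho)$, impose

$$h\ge0,\qquad -he\le\xi\le he,\qquad v_1\ge0,\qquad \rho\ge-h,\qquad v_1+\varepsilon\rho\le0.$$

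For steps of types (i), (ii) and (iii) impose, respectively,

$$v_i\le\hat\ell(\xi,h)+\sum_{l<i}\gamma_lv_l;\qquad v_i\le v_l,\ \ v_i\le v_{l'};\qquad v_i\le\tau_iv_l.$$

Here $\hat\ell$ is the linear form with $\hat\ell(\xi,1)=\ell((e+\xi)/2)$. Each of $\varepsilon\in[0,1]$ and $\tau_i\in[1,2]$ occupies one entry, so this is an interval system with $b=0$. Take the objective

$$v_N+\sum_j\big([-M,M]\,\xi_j-Mh\big)+[0,1]\,\rho .$$

A choice $(\varepsilon,\tau)$ is a witness for the origin exactly when

$$\varphi=v_N-M\sum_j(h-|\xi_j|)+\max(\rho,0)$$

is nonpositive on the feasible cone. For $\varepsilon=0$ this fails at the point with $\rho=1$ and all other variables zero.

Let $\varepsilon>0$. Then $\rho\le0$ and $v_1\le\varepsilon h$. For $h=0$, induction gives $v\le0$, so $\varphi\le0$. For $h=1$ and $s=(e+\xi)/2$, induction gives $v_i\le f_i(\varepsilon,\tau,s)$. Equality for all $i$ is feasible, with $\rho=-1$. A nearest binary vector $s^*$ satisfies $\|s-s^*\|_1=\frac12\sum_j(1-|\xi_j|)$, so $\varphi\le f_N(\varepsilon,\tau,s^*)$. Thus the maximum of $\varphi$ for $h=1$ equals the maximum of $f_N$ over binary $s$. By homogeneity, the origin is necessarily efficient exactly when the instance of MIX is true.

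*Restricted NEC reduces to EFF.* Let $[\underline c,\overline c]$ be the objective and put $\varphi(d)=\max\{cd\mid\underline c\le c\le\overline c\}$. A matrix $A$ is a witness exactly when no $d\in[-1,1]^n$ has $Ad\le0$ and $\varphi(d)>0$.

Let $R$ bound the $\ell_1$-norms of the rows of all matrices in $IA$. Take variables $d^1,\dots,d^m\in[-1,1]^n$, $w\in[-R,R]^m$ and $\delta$, with the $2m+1$ objectives

$$a_id^i+w_i,\qquad -a_i'd^i-w_i\qquad(i=1,\dots,m),\qquad\delta .$$

Here $a_i$ and $a_i'$ are the rows of independently chosen $A,A'\in IA$. Define $Y_1$ by $\delta=0$, and define $Y_2$ by

$$d^1=\dots=d^m=d,\qquad w\ge0,\qquad 0\le\delta\le\varphi(d).$$

The set $Y_2$ is a mixed polytope. To see this, write $d=d^+-d^-$ with $0\le d^+\le z$, $0\le d^-\le e-z$ and $z$ binary. Then $\varphi(d)=\overline cd^+-\underline cd^-$.

If $a_i\ne a_i'$, choose $d^i$ with $a_id^i>a_i'd^i$, put $w_i=-a_i'd^i$, and set the other variables to zero. This point shows that $Y_1$ is not passed. If $A=A'$, the two objectives of each pair sum to zero. An objective vector is then $\succ0$ exactly when all pairs vanish and $\delta>0$. So $Y_1$ is passed, and $Y_2$ is passed exactly when $A$ is a witness. Property 2.2 finishes the reduction. □

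### 2.3. A Special Case: A Fixed Number of Objectives

Two objectives already suffice to impose quadratic equations on a witness. Fix $k\ge2$ and a quadratic set $T$. Take variables $v^1,\dots,v^k\in\mathbb R^\Gamma$ and objectives

$$Cv=(a^1\cdot v^1,\dots,a^k\cdot v^k),\qquad a^r_0=1,\quad a^r_j\in[1,2],\quad a^r_{ij}\in[1,4].\tag{4}$$

Any vector whose $r$-th component is a rational linear form in $a^r$ is the image $Cv$ of a fixed rational point $v$. We shall specify points by these images.

**Property 2.6.** *One can construct in polynomial time a family of polytopes that are all passed by the matrix (4) if and only if $a^1=\dots=a^k=a(t)$ for some $t\in T^+$.*

**Proof.** For $r\ge2$ and $\alpha,\beta,\gamma,\delta\in\Gamma$, consider the convex hull of the four points with images

$$\pm(a^1_\alpha e_1-a^r_\beta e_r),\qquad\pm(a^1_\gamma e_1-a^r_\delta e_r).$$

If the two vectors are independent, the image is a neighbourhood of $0$ in a coordinate plane and contains a vector $\succ0$. Otherwise it lies on a line of negative slope. So this polytope is passed exactly when $a^1_\alpha a^r_\delta=a^1_\gamma a^r_\beta$.

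Use all quadruples $(\alpha,\alpha,0,0)$ and $(i,0,ij,j)$, for all $r\ge 2$. They impose $a^r=a^1=a(t)$ for some $t\in[1,2]^p$. Add the segments whose endpoints have images $\pm\hat q_l(a^1)e_1$; they impose $q_l(t)=0$. Finally add the point with image $(1-a_p^1)e_1+e_2$; it imposes $t_p>1$. □

The next property gives the exact complexity. Its upper bound replaces a real vector by a short integer vector on which all small linear forms have the same signs. This idea is used by Frank and Tardos [10] and by Fournier and Koiran [9].

**Property 2.7.** *EFF is coNP-complete for $k=1$ and $\exists\mathbb R^{\mathrm{NP}}$-complete for every fixed $k\ge2$. Hardness holds even if all sets $L(A,b)$ are polytopes containing the tested point.*

**Proof.** *One objective.* For each $\sigma$ with $L(A_\sigma,\overline b)\ne\emptyset$, consider the set of $c\in IC$ with $cy\le cx$ on $L(A_\sigma,\overline b)$. By duality it equals

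$$\{c\in IC\mid c=\pi^TA_\sigma\text{ and }\pi^T(\overline b-A_\sigma x)\le0\text{ for some }\pi\ge0\}.$$

The witnesses form the intersection of these convex sets. By Helly's theorem, it is empty exactly when some $n+1$ or fewer of them have empty intersection, which a linear program verifies. So the problem is in coNP. For hardness, apply Property 2.2 to the objective $v$ and the mixed polytope that is $\{1\}$ if a given set of clauses is satisfiable and is empty otherwise.

*Hardness for $k\ge2$.* Fix a machine for a language in $\exists\mathbb R^{\mathrm{NP}}$ and an input. Let $u\in\{0,1\}^\nu$ encode a list of oracle queries and answers, with satisfying assignments for the positive answers. By the Cook–Levin theorem for real machines [4,7], we can write in polynomial time an existential formula in $u$ saying that these assignments are correct and that some real guess leads to acceptance with this list. By the ordinary Cook–Levin theorem, the statement that some negative answer in $u$ is wrong can be written as $\exists s\,\psi(u,s)$, where $\psi$ is a set of clauses.

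Property 2.3, applied to $u+e$, now gives a quadratic set with the following two properties. First, $u(t)=(t_1-1,\dots,t_\nu-1)$ is binary on $T^+$. Second, the input is accepted exactly when $\psi(u(t),\cdot)$ is unsatisfiable for some $t\in T^+$.

To the polytopes of Property 2.6, add the set of points with images

$$\Big(1-\sum_{j\le\nu}\big[u_j(2-a_j^1)+(1-u_j)(a_j^1-1)\big]\Big)e_1,$$

where $(u,s)$ runs over the binary solutions of $\psi$. These points depend affinely on $u$, so they form a mixed polytope. When $a^1=a(t)$ with $t\in T^+$, the sum is the Hamming distance between $u$ and $u(t)$. Hence the new set is passed exactly when $\psi(u(t),\cdot)$ is unsatisfiable. Apply Property 2.2.

*Membership for fixed $k$.* We may assume $x\in L$. Each cone

$$K_\sigma=\{(d,\eta)\mid A_\sigma d\le\eta(\overline b-A_\sigma x),\ \eta\ge0\}$$

is generated by integer vectors whose bit length is bounded by a fixed polynomial in the input length. A *challenge* consists of a sign vector $\sigma$ and $k+1$ integer vectors $(d^i,\eta_i)\in K_\sigma$ within this bound. Apply Carathéodory's theorem to the image of $K_\sigma$ under $(d,\eta)\mapsto(Cd,\eta)$. It shows that $C\in IC$ fails to be a witness exactly when some challenge satisfies

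$$\exists\mu\ge0:\qquad\sum_i\mu_i\eta_i=1,\qquad\sum_i\mu_iCd^i\succ0.\tag{5}$$

By quantifier elimination, (5) is equivalent to a quantifier-free formula in the $\eta_i$ and the components of the $Cd^i$. This formula depends only on $k$. Let $\kappa$ bound its degrees, and let $w(C)\in\mathbb R^N$ list all monomials of degree at most $\kappa$ in the entries of $C$. Since $k$ is fixed, $N$ is polynomially bounded.

For each challenge, (5) is thus a fixed Boolean function of the signs of finitely many numbers $h^Tw(C)$. The integer vectors $h$ are computable from the challenge in polynomial time. They satisfy $\|h\|_\infty\le H$ for a common, computable bound $H\ge1$ of polynomial bit length. Call an integer vector *small* if it satisfies this bound. Say that the challenge *beats* $w\in\mathbb R^N$ if the Boolean function is true on the signs of the numbers $h^Tw$.

We claim that $x\in E$ if and only if there are at most $N$ integer vectors $w^i$, with entries at most $N!\,H^N$ in absolute value, such that:

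(a) $w(C)=\sum_i\lambda_iw^i$ for some $C\in IC$ and some real $\lambda_i>0$;

(b) there are no small $h$ and indices $i,j$ with $h^Tw^i>0>h^Tw^j$;

(c) no challenge beats $\sum_iw^i$.

Under (a) and (b), the numbers $h^Tw(C)$ and $h^T\sum_iw^i$ have the same sign for every small $h$. So (c) says precisely that $C$ is a witness.

Conversely, let $C$ be a witness. Consider the cone defined by the inequalities $h^Tw\ge0$, over all small $h$ with $h^Tw(C)\ge0$. It contains $w(C)$, and it is pointed because the vectors $\pm e_i$ are small. By Cramer's rule, its extreme rays have integer generators within the stated bound. Carathéodory's theorem gives (a). Every small form is nonnegative on the whole cone or nonpositive on the whole cone, which gives (b). Then (c) follows, and the claim is proved.

A real machine guesses the $w^i$, $C$ and $\lambda$, and checks (a). Conditions (b) and (c) are coNP statements about binary strings, so the oracle checks them. □

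Properties 2.5 and 2.7 together give the following consequence.

**Corollary 2.8.** *NEC is $\exists\mathbb R^{\mathrm{NP}}$-hard, and hence $\Sigma_2^p$-hard, even for one objective.*

We now determine what the efficient set can look like on a cube of feasible points.

**Property 2.9.** *Let $k\ge2$, $\nu\ge1$, $Q=(0,1)^\nu$ and $K\subseteq Q$. The following are equivalent.*

*(a) There are a problem (1) with $k$ objectives and a rational vector $x^0$ such that $Q\times\{x^0\}\subseteq L$ and $K=\{x\in Q\mid(x,x^0)\in E\}$.*

*(b) $K$ is semialgebraic, and every point of $K$ lies in an affine subspace $F\subseteq\mathbb R^\nu$ of codimension at most $k-1$ with $F\cap Q\subseteq K$.*

*In (a), all sets $L(A,b)$ can be required to be nonempty polytopes.*

**Proof.** Assume (a). Then $K$ is semialgebraic by quantifier elimination. Let $C$ be a witness for $(x,x^0)$, and let $B$ consist of its first $\nu$ columns. If $B$ had rank $k$, a short step within $Q$ would increase all objectives. So $F=x+\ker B$ has codimension at most $k-1$. All points of $(F\cap Q)\times\{x^0\}$ have the same image under $C$, so $C$ is a witness for each of them.

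Assume (b), and write $\hat x=(x,1)$. Let $\mathcal U$ be the set of $(k-1)\times(\nu+1)$ matrices $U$ with entries in $[-1/2,1/2]$ for which $\{x\in Q\mid U\hat x=0\}\subseteq K$. This set is semialgebraic, and (b) gives

$$K=\{x\in Q\mid U\hat x=0\text{ for some }U\in\mathcal U\}.\tag{6}$$

By Property 2.3, there are a quadratic set $T$ and a rational affine map $t\mapsto U(t)$ with $U(T^+)=\mathcal U$. Let $G(t)$ be $U(t)$ with the extra row $-e^TU(t)$, so that $e^TG(t)=0$.

Add variables $y\in\mathbb R^{\nu+1}$, and add $By$ to the objectives (4). The entries of the $k\times(\nu+1)$ matrix $B$ range over $[-k,k]$. Put $R=k(\nu+1)$ and $g_i=ke-(k+1)e_i$ for $i=1,\dots,k$. Let $z^j\in\mathbb R^k$ have $r$-th component $B_{rj}-G_{rj}(a_1^r,\dots,a_p^r)$. It is the image of a fixed rational point with $y=e_j$. We apply Property 2.2 to the following sets:

- the polytope $Y_1$ of points with $y\in[-2,2]^{\nu+1}$ and $v^r=\omega_re_0$, where $\omega\in[-1,1]^k$ and $e^T\omega=0$; such a point has image $By+\omega$;
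- the polytopes of Property 2.6, with $y=0$;
- the segments with images $\{\alpha g_i\mid0\le\alpha\le R\}$, for all $i$;
- the segments with images $\{\pm z^j+\alpha g_i\mid0\le\alpha\le R\}$, for all $i$, $j$ and each sign.

No vector $\alpha g_i$ is $\succ0$. If $0<\|z^j\|_\infty\le R$, put $\alpha=\|z^j\|_\infty$ and choose $i$ and the sign so that $\pm z_i^j=\alpha$. Then $\pm z^j+\alpha g_i\succ0$. When the second family is passed, we have $\|z^j\|_\infty\le2k\le R$. Consequently, the second and fourth families are both passed exactly when

$$a^1=\dots=a^k=a(t)\quad\text{and}\quad B=G(t)\qquad\text{for some }t\in T^+.\tag{7}$$

Under (7) the other sets are passed too, since the image of $Y_1$ lies in the hyperplane $e^Tz=0$.

For $x\in Q$, the point $(y,v)=(\hat x,0)$ belongs to $Y_1$. By Property 2.2(c), it extends to a point $(x,x^0)\in L$, with $x^0$ independent of $x$. Its image is $z=B\hat x$, and $\|z\|_\infty\le R$.

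If $x\in K$, then by (6) we can satisfy (7) with $z=0$. So $(x,x^0)\in E$.

Conversely, fix a witness for $(x,x^0)$. Suppose that $e^TB\ne0$. Choose $y'$ with $e^TBy'=k$ and put $\omega'=e-By'$. A short step in the direction $(y',\omega')$ stays in $Y_1$ and increases all objectives, which is impossible. Hence $e^Tz=0$.

Suppose next that $z\ne0$, and let $z_i=-\alpha<0$ be its least component. Every other component is at most $(k-1)\alpha$. Thus $\alpha g_i\succ z$, which is again impossible. So $z=0$, and the witness passes all the sets. Now (7) and (6) give $x\in K$. □

**Remark 2.1.** For $k=\nu=2$, the complement in $Q$ of an open disc with rational centre and radius satisfies (b). So $E$ need not be a finite union of polyhedra, even with two objectives. A closed disc inside $Q$ with rational centre and radius requires three objectives. In general, $\nu+1$ objectives realize every semialgebraic subset of $Q$, and a single point shows that fewer do not suffice.

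### 2.4. A Special Case: One Uncertain Coefficient

We now bound the number of uncertain entries in the universally quantified matrix. A small example shows what one such entry can do.

**Example.** Take the objectives $ay_1+y_2$ and $a'y_3+y_4$, with $a,a'\in[1,2]$, and the constraints

$$|y_1+y_3|,\ |y_2+y_4|\le1-\xi,\qquad |y_2+y_3|,\ |2y_1+y_4|\le1+\xi,\qquad[-1,1]\,\xi\le-1.$$

On $L$ we have $\xi=\pm1$, and in both parts $(y_1,y_2)$ ranges over a neighbourhood of $0$. The objective vectors on the two parts are

$$(ay_1+y_2,\ -a'y_1-y_2)\qquad\text{and}\qquad(ay_1+y_2,\ -2y_1-a'y_2).$$

No value is $\succ0$ exactly when both maps are singular, that is, when $a=a'$ and $aa'=2$. So the point $y=0$, $\xi=1$ is efficient, and its only witness is $a=a'=\sqrt2$.

The next property extends this example to arbitrary quadratic sets.

**Property 2.10.** *EFF is polynomial if $IA$ has no uncertain entry. For every fixed $r\ge1$, EFF with at most $r$ uncertain entries in $IA$ and unrestricted $k$ is $\exists\mathbb R$-complete.*

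**Proof.** If $A$ is exact, then $L=L(A,\overline b)$, and Property 2.1(c) applies with $b=\overline b$. With $r$ uncertain entries there are at most $2^r$ different matrices $A_\sigma$. For each of them, Farkas' lemma expresses the unsolvability of (2) by an existential formula. This gives membership in $\exists\mathbb R$.

For hardness, let $T$ be a quadratic set. Take variables $y=(v,w)\in\mathbb R^\Gamma\times\mathbb R^\Gamma$ and objectives $v_\alpha+\tau_\alpha w_\alpha$ for $\alpha\in\Gamma$. Here $\tau_0=1$, and the other $\tau_\alpha$ range over $[1,2]$. Then $C^T\lambda=(\lambda,\mu)$ with $\mu_\alpha=\tau_\alpha\lambda_\alpha$. Define two linear spaces of pairs $(\lambda,\mu)$ by the following equations, taken for all indices:

$$N_0:\ \ \lambda_\alpha=\lambda_0,\quad\mu_{ij}=\mu_j;\qquad\qquad N_1:\ \ \lambda_j=\lambda_0,\quad\lambda_{ij}=\mu_i,\quad\hat q_l(\mu)=0.$$

Write $N_i^\perp=\ker G_i$, and impose

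$$|G_0y|\le(1+\xi)e,\qquad|G_1y|\le(1-\xi)e,\qquad|\xi|\le1,\qquad[-1,1]\,\xi\le-1.$$

The projection of $L$ to $y$ is the union of a neighbourhood of $0$ in $N_0^\perp$ and one in $N_1^\perp$. Stiemke's theorem says that a linear space contains no vector $\succ0$ exactly when it is orthogonal to a strictly positive vector. So $C$ is a witness for $(y,\xi)=(0,1)$ exactly when each $N_i$ contains $C^T\lambda$ for some strictly positive $\lambda$.

For $N_0$ this means $\tau_{ij}=\tau_j$ for all $i,j$. In that case, put $t_j=\tau_j$. The first two groups of equations of $N_1$ determine $\lambda$ up to a positive factor and give $\mu=\lambda_0a(t)$. The last group then says $t\in T$. Hence a witness exists exactly when $T\ne\emptyset$. □

The same threshold holds for necessary efficiency.

**Property 2.11.** *NEC is polynomial if $IC$ has no uncertain entry. For every fixed $r\ge1$, NEC with at most $r$ uncertain entries in $IC$ is $\exists\mathbb R$-complete. Hardness holds even if $k=1$, $b=0$, $x=0$, and every $A\in IA$ is square and triangular with unit diagonal.*

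**Proof.** If $C$ is exact, then $E_n=E_p$. Membership in $\exists\mathbb R$ follows as in Property 2.10, now using the at most $2^r$ matrices $C_\sigma$.

For hardness, let $T$ be a quadratic set. We define the problem through its dual equations $A^Ty=c$, where the vector $y$ collects all the unknowns below. Begin with

$$y_0=1,\quad y_1=\theta,\quad h_j=1,\quad v_j-t_jh_j=0,\quad u_i-y_0-(\tau_i-1)y_1=0,\quad w_{ij}-\tau_{ij}u_i=0.\tag{8}$$

The parameters are $\theta\in[0,1]$ and $t_j,\tau_i,\tau_{ij}\in[1,2]$, for $1\le i,j\le p$. All unknowns in (8) take values in $[0,4]$.

Let $\mathcal L_0$ consist of the linear forms $\pm(w_{ij}-v_j)$. Let $\mathcal L_1$ consist of the forms $\pm(u_j-v_j)$ and $\pm\hat q_l(y_0,v,w)$. Choose $M$ larger than the absolute values of all these forms when their arguments lie in $[0,4]$. Add unknowns $z_\ell$ and equations

$$z_\ell-\ell-My_1=0\quad(\ell\in\mathcal L_0),\qquad z_\ell-\ell-M(y_0-y_1)=0\quad(\ell\in\mathcal L_1).\tag{9}$$

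The matrix $A^T$ of (8)–(9) is lower triangular with unit diagonal. Each of $t_j,\tau_i,\tau_{ij}$ occupies one entry of it, and $\theta$ occupies one entry of $c$.

The origin maximizes $c^Tx$ subject to $Ax\le0$ exactly when the unique solution $y(\theta)$ is nonnegative. This solution is affine in $\theta$, so $A$ is a witness exactly when $y(0)\ge0$ and $y(1)\ge0$.

At $\theta=0$ we have $w_{ij}=\tau_{ij}$. Nonnegativity means that the forms in $\mathcal L_0$ vanish, that is, $\tau_{ij}=t_j$. At $\theta=1$ we then have $u_i=\tau_i$ and $w_{ij}=\tau_it_j$. Nonnegativity means that the forms in $\mathcal L_1$ vanish, that is, $\tau_i=t_i$ and $q_l(t)=0$. So the witnesses correspond exactly to the points of $T$. □

A small extension of this construction shows that $E_n$ obeys no ruling condition like that of Property 2.9.

**Corollary 2.12.** *For every semialgebraic set $K\subseteq[1,2]^\nu$ there is a problem (1) with one objective, one uncertain objective coefficient and exact $b$, such that $E_n=K\times\{x^0\}$ for a binary vector $x^0$.*

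**Proof.** Take $T$ from Property 2.3. Add to (8)–(9) two unknowns $\zeta,\zeta'$, a parameter $\varepsilon\in[0,1]$, and the equations

$$\varepsilon\zeta-v_p+y_0-y_1=0,\qquad\zeta'-\zeta+y_0=0.$$

For $\varepsilon=0$ there is no solution at $\theta=1$. For $\varepsilon>0$ we have $\zeta=(t_p-1+\theta)/\varepsilon$. Hence the system has a nonnegative solution for all $\theta$ exactly when

$$\tau_{ij}=\tau_j=t_j\ \text{ for all } i,j,\qquad t\in T,\qquad 0<\varepsilon\le t_p-1.$$

By duality, only these matrices can occur in a witness, whatever $b$ is. For each of them, $A$ is invertible and $y(1/2)$ is strictly positive. By complementary slackness, $A^{-1}b$ is then the unique point that is optimal for all $\theta$.

Define $b$ by the identity $b^Ty=v_1+\dots+v_\nu$. The primal variables are indexed by the dual equations, and

$$b^Ty=\sum_{j\le\nu}\big[t_j\,h_j+(v_j-t_jh_j)\big].$$

So, for $j\le\nu$, the vector $A^{-1}b$ has the entry $t_j$ at the equation $h_j=1$ and the entry $1$ at the equation $v_j-t_jh_j=0$. Its other entries are zero. As $t$ ranges over $T^+$, the vector $(t_1,\dots,t_\nu)$ ranges over $K$. □

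**Remark 2.2.** Sign restrictions affect the two tests differently. If the constraints include $x\ge0$, then $L=L(\underline A,\overline b)$, and EFF is polynomial. NEC remains hard. In an instance with $b=0$ and tested point $0$, add the constraints $0\le x\le2e$, enlarge $ib$ to contain all vectors $Ae$, and test the point $e$. For each $A$, the choice $b=Ae$ gives the smallest feasible set containing $e$. Near $e$, this set is a translate of the original cone.

**Remark 2.3.** It is stated in [22] that $E$ is nonempty whenever $E_p$ is. This needs an additional assumption. For the problem of maximizing $x$ subject to $[0,1]\,x\le1$, we have $L=\mathbb R$, $E=\emptyset$ and $E_p=[1,\infty)$.

## 3. Conclusions

Tu's four notions fall into two groups. Possible efficiency is tested by one linear program, and a failure of strong efficiency is certified by one. Efficiency and necessary efficiency can encode arbitrary systems of polynomial equations, although every interval coefficient occurs only once. Their tests are polynomially equivalent in general, their witnesses may be irrational, and neither $E$ nor $E_n$ need be a finite union of polyhedra. An exact method for these sets must therefore restrict the problem, as nonnegativity of the variables does for $E$, or work with nonlinear descriptions.

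Two questions remain open. We do not know whether MIX belongs to $\exists\mathbb R^{\mathrm{NP}}$. By Properties 2.5 and 2.7, this is equivalent to asking whether EFF reduces to its own two-objective case. We have also not determined the complexity of EFF when both $k\ge2$ and the number $r\ge1$ of uncertain entries of $IA$ are fixed.
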